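# A Sharp Network-Independent Gain Limit for Nonlinear Primary Frequency Control through Lags and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study primary frequency control in lossless power networks with constant voltages and positive damping at every bus. Each control is a continuous nonincreasing function of local frequency, so saturation and deadbands are allowed. Generator commands are Lipschitz and pass through a chain of first-order lags and a delay, with transfer function $G$. Zhao and Low proved local stability for two lags when the gain $L$ of each generator is below its damping $D$. We replace this by $L<\kappa D$, where $1/\kappa=\sup_\nu(-\operatorname{Re}G(\mathrm i\nu))$. This is the limit for linear droop. For two lags, $\kappa\ge 8$, and $\kappa$ grows without bound as the time constants separate. With sinusoidal flows, every equilibrium that is asymptotically stable in open loop remains so in closed loop. With linearized flows, the equilibrium is globally asymptotically stable. No larger constant is valid for all networks, and bus passivity cannot give a constant above 8 for this class of controls.

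## I. INTRODUCTION

Primary frequency control arrests the frequency excursion that follows a power imbalance. A higher gain gives a smaller steady-state error, but a generator's response is retarded by its governor and turbine, and too high a gain can excite oscillations between machines. The response is also nonlinear, because of capacity limits and deadbands. It is therefore useful to know how much gain a generator can use without knowing the network it is connected to.

Zhao and Low [1], extending the load control of [2], designed generator and load controls whose equilibria minimize total cost. Their stability theorem [1, Thm. 2] requires $L_j<D_j$ at each generator, and they asked how conservative this is. Kasis, Devane and Lestas [3] replaced it by a passivity condition. For the *linearized* two-lag model they computed the resulting bound $L_j<\kappa_jD_j$, with $\kappa_j\ge8$. For nonlinear controls, Monshizadeh and Lestas [4, Thm. 9] derived a secant condition, which gives $L_j<4D_j$ for a monotone control followed by two lags. This is the best earlier bound we know for such controls. When the generation dynamics are linear, information about line strengths can permit larger gains [4], [5]. We use no such information.

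In this paper we show that the linear limit also holds for monotone Lipschitz controls, with any number of lags and a delay. We prove local stability for sinusoidal flows, including at corners of the controls, and global stability for linearized flows. For sinusoidal flows and bounded generator controls, we also prove convergence of every trajectory whose line angles stay below $\pi/2$ and vary slowly enough. The global result can be viewed as a network-independent form of Kalman's conjecture, which is false for general feedback loops [6].

Bus passivity cannot deliver these results (Proposition 1), so we work with time derivatives of frequency and power. This idea is known as delta passivity [7], [8], and has been applied to power systems in [9], [10]. We treat the nonlinearity with an inequality of Zames–Falb type [11]. The new ingredient is Lemma 1, which shows that the logarithmic derivative $-G'/G$ supplies a multiplier that loses nothing against the linear limit.

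Section II gives the model. Section III specifies the controls and proves a dissipation inequality for one generator. Section IV derives the stability theorems and shows that the limit is sharp. Section V evaluates the bounds in examples, and Section VI concludes.

## II. POWER NETWORK MODEL

For signals on $[0,t]$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2[0,t]$. For a transfer function $G$, let $Gf$ be the response to $f$ from zero initial conditions. The imaginary unit is $\mathrm i$.

We use the structure preserving model of [1], [12]. The network is a finite connected graph $(\mathcal N,\mathcal E)$, whose buses form a nonempty set $\mathcal G$ of generators and a set $\mathcal L$ of loads. Write $\theta_{ij}=\theta_i-\theta_j$ and $\omega_{ij}=\omega_i-\omega_j$. Angles and frequency deviations satisfy

$$\dot\theta_j=\omega_j,\qquad M_j\dot\omega_j=-D_j\omega_j+p_j-F_j(\theta),\tag{1}$$

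$$F_j(\theta)=\sum_{k:\{j,k\}\in\mathcal E}Y_{jk}\sin\theta_{jk}.\tag{2}$$

Here $D_j>0$, $Y_{jk}=Y_{kj}>0$, $M_j>0$ on $\mathcal G$, and $M_j=0$ on $\mathcal L$. We call (2) *sinusoidal flows*. Replacing $\sin\theta_{jk}$ by $\theta_{jk}$ gives *linearized flows*.

Bus $j$ issues the command $u_j=\phi_j(\omega_j)$. At a load, $p_j=u_j$. At a generator,

$$z_{j0}(t)=u_j(t-h_j),\qquad \tau_{jk}\dot z_{jk}=z_{j,k-1}-z_{jk}\quad(1\le k\le n_j),\qquad p_j=z_{jn_j},\tag{3}$$

with $n_j\ge1$, $\tau_{jk}>0$ and $h_j\ge0$. The transfer function from $u_j$ to $p_j$ is

$$G_j(s)=e^{-h_js}\prod_{k=1}^{n_j}\frac1{1+\tau_{jk}s}.\tag{4}$$

The model of [1] is the case $n_j=2$, $h_j=0$. Initial data consist of $\theta(0)$, the states $z_{jk}(0)$ for $k\ge1$, and a continuous history of $\omega_j$ on $[-h_j,0]$ for each generator.

**Definition 1.** A *closed-loop equilibrium* is a solution in which all frequencies equal a constant $\omega^*$, and $p_j$ and all $z_{jk}$ equal $p_j^*=\phi_j(\omega^*)$. Its angle differences $\theta_{ij}^*$ are constant, and $F_j(\theta^*)=p_j^*-D_j\omega^*$. The corresponding *open-loop equilibrium* is $(\theta^*,\omega^*)$, regarded as an equilibrium of (1) with $p$ fixed at $p^*$.

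A tilde denotes deviation from equilibrium, and $|\tilde\theta|=\max_{\mathcal E}|\theta_{ij}-\theta_{ij}^*|$. Let $\delta(t)$ be the largest of $|\tilde\theta(t)|$, $|\tilde z_{jk}(t)|$ and $|\tilde\omega_j(t')|$, over $j\in\mathcal G$, $k\ge1$ and $t'\in[t-h_j,t]$. Stability refers to this distance, so a common rotation of all angles is ignored. The same convention applies in open loop.

## III. NONLINEAR PRIMARY FREQUENCY CONTROL

### A. Controls and the Gain Limit

**Condition 1.** Every $\phi_j:\mathbb R\to\mathbb R$ is continuous and nonincreasing. For $j\in\mathcal G$, it is Lipschitz with constant $L_j>0$.

At a load, $\omega\mapsto D_j\omega-\phi_j(\omega)$ then has a $1/D_j$-Lipschitz inverse on $\mathbb R$, so $\omega_j$ is a Lipschitz function of $\theta$. The resulting equations are globally Lipschitz, and solutions exist uniquely for all $t\ge0$.

For $G$ of the form (4), define $\kappa(G)\in[1,\infty]$ by

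$$\frac1{\kappa(G)}=\sup_{\nu\ge0}\bigl(-\operatorname{Re}G(\mathrm i\nu)\bigr),\tag{5}$$

and put $\kappa_j=\kappa(G_j)$. For two lags without delay, [3, Eq. (18)] gives

$$\kappa=\sigma(\sigma+2)\ge8,\qquad \sigma=\frac{\tau_1+\tau_2}{\sqrt{\tau_1\tau_2}}.\tag{6}$$

**Condition 2.** $L_j<\kappa_jD_j$ for all $j\in\mathcal G$.

**Remark 1.** The optimal controls of [1] are $(c_j')^{-1}(-\omega)$ clipped to a compact interval, on which the cost $c_j$ is strictly convex and $C^2$. They are continuous and nonincreasing. The gain hypothesis in [1] is $|\phi_j(\omega)-p_j^*|\le L_j|\omega-\omega^*|$ near $\omega^*$. On each side of $\omega^*$, either $\phi_j$ is locally constant, or this hypothesis forces $c_j''(p_j^*)\ge1/L_j$. By continuity of $c_j''$, the control is then Lipschitz near $\omega^*$ with any constant above $L_j$. Theorem 1 below therefore contains [1, Thm. 2], with $D_j$ replaced by $\kappa_jD_j$.

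### B. An Inequality for Chains of Lags

**Lemma 1.** *Let $P(s)=\prod_{k=1}^n(1+\tau_ks)$, with $n\ge2$ and $\tau_k>0$. Put $G=1/P$ and*
$$H=\frac{P'}{P}=\sum_{k=1}^n\frac{\tau_k}{1+\tau_ks}.$$
*There is $c>0$ such that, on the whole imaginary axis,*

$$|G-cH|^2\le\frac{4c}{\kappa(G)}\operatorname{Re}H.\tag{7}$$

*Proof.* Order the lags so that $\tau_1\ge\dots\ge\tau_n$, and write $P=\sum_m e_ms^m$, with $e_m=0$ for $m>n$. Unless an argument is shown, functions of $s$ are evaluated at $\mathrm i\nu$ with $\nu\ge0$. Put $x=\nu^2$.

*Step 1: phases.* For $0\le m<n$, the derivative $P^{(m)}$ has only negative real roots, by Rolle's theorem. Its continuous argument $\Theta_m(\nu)$ thus increases strictly from $0$ toward $(n-m)\pi/2$. The ratio $P^{(m+1)}/P^{(m)}$ is a sum of terms $1/(s+\lambda)$ with $\lambda>0$. Hence $0<\Theta_m-\Theta_{m+1}<\pi/2$ for $\nu>0$, where $\Theta_n=0$.

For $k\ge1$, let $x_{m,k}$ be the value of $x$ at which $\Theta_m=k\pi$, or $\infty$ if there is none. Then $x_{m,k}\le x_{m+1,k}$. The number of finite $x_{m,k}$ is $\lfloor(n-m-1)/2\rfloor$, which is the degree in $x$ of $\operatorname{Im}P^{(m)}/\nu$. Therefore

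$$\operatorname{Im}P^{(m)}=(m+1)!\,e_{m+1}\,\nu\prod_k\Bigl(1-\frac{x}{x_{m,k}}\Bigr).\tag{8}$$

*Step 2: choice of $c$.* Let $\beta=\Theta_0-\Theta_1=-\arg H$. The sum $\Theta_0+\beta$ starts at $0$ and tends to $(n+1)\pi/2$, so it equals $\pi$ at some $\nu_0>0$. At $\nu_0$ we have $G=-c\bar H$, where $c=|G(\mathrm i\nu_0)/H(\mathrm i\nu_0)|$. Put $x_0=\nu_0^2$ and $\eta=\operatorname{Re}H(\mathrm i\nu_0)$. Then $x_0<x_{0,1}$, and $c\eta=-\operatorname{Re}G(\mathrm i\nu_0)\le1/\kappa(G)$.

Define the following polynomials in $x$:
$$R=\operatorname{Re}(P'\bar P),\qquad S=|P'|^2,\qquad B=\operatorname{Re}P',\qquad A=4\eta R-S.$$
After multiplying (7) by $|P|^2$, it suffices to prove

$$Q:=4c^2\eta R-|1-cP'|^2=c^2A+2cB-1\ge0\qquad(x\ge0).\tag{9}$$

We have
$$Q/|P|^2=4c\,(\operatorname{Re}H)(c\eta+\operatorname{Re}G)-|G+c\bar H|^2 .$$
At $\nu_0$, both $G+c\bar H$ and $c\eta+\operatorname{Re}G$ vanish. So does
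$$\frac{d}{d\nu}\operatorname{Re}G=\operatorname{Re}(-\mathrm iGH)=\operatorname{Re}(\mathrm ic|H|^2).$$
Thus $Q$ and $dQ/dx$ vanish at $x_0$. We will show that $Q$ is convex on $[0,x_{1,1}]$, and treat larger $x$ separately.

*Step 3: a lower bound on $\eta$.* At $\nu_0$ we have $\operatorname{Im}P=|P|\sin\beta$ and $\operatorname{Im}P'=|H||P|\sin2\beta$, while $\eta=|H|\cos\beta$. Since $x_0<x_{0,k}\le x_{1,k}$, (8) gives

$$\eta=\frac{\operatorname{Im}P'(\mathrm i\nu_0)}{2\operatorname{Im}P(\mathrm i\nu_0)}=\frac{e_2}{e_1}\prod_k\frac{1-x_0/x_{1,k}}{1-x_0/x_{0,k}}\ge\frac{e_2}{e_1}.\tag{10}$$

*Step 4: $A$ is convex for $x\ge0$.* Write $A=\sum_{m=0}^{n-1}A_mx^m$. Expansion gives
$$A_1=4\eta(e_1e_2-3e_3)-(4e_2^2-6e_1e_3).$$
Here $e_1e_2-3e_3=\sum_{k\ne l}\tau_k\tau_l^2>0$. By (10),
$$A_1\ge 6e_3(e_1^2-2e_2)/e_1\ge0.$$

For the higher coefficients, put $\gamma_k=2H(1/\tau_k)$, which is nonincreasing in $k$. Put $\lambda_k=1/\tau_k$, and sum the identity
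$$\frac1{(\lambda_k+s)(\lambda_l-s)}=\frac1{\lambda_k+\lambda_l}\Bigl(\frac1{\lambda_k+s}+\frac1{\lambda_l-s}\Bigr)$$
over $k$ and $l$. This gives the first formula in

$$|H|^2=\sum_k\gamma_kq_k,\qquad\operatorname{Re}H=\sum_kq_k,\qquad q_k=\frac{\tau_k}{1+\tau_k^2x}.\tag{11}$$

It follows that $A_m=\sum_kb_kE_{m,k}$, where $b_k=\tau_k(4\eta-\gamma_k)$ and $E_{m,k}$ is the $m$th elementary symmetric polynomial in $(\tau_l^2)_{l\ne k}$.

Fix $1\le m\le n-2$. By Newton's inequalities, the ratio of the $(m+1)$th to the $m$th elementary symmetric polynomial is nondecreasing in each positive variable. Hence $\rho_k=E_{m+1,k}/E_{m,k}$ is nondecreasing in $k$. The negative $b_k$ form an initial segment of the sequence, so some $\rho>0$ satisfies $b_k(\rho_k-\rho)\ge0$ for all $k$. Multiplying by $E_{m,k}$ and summing gives $A_{m+1}\ge\rho A_m$. By induction $A_m\ge0$ for all $m\ge1$, and $A$ is convex.

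*Step 5: the range $x\le x_{1,1}$.* If $n=2$, then $B$ is constant. Otherwise (8) gives
$$\frac{dB}{dx}=-\frac{\operatorname{Im}P''}{2\nu}=-3e_3\prod_k\Bigl(1-\frac x{x_{2,k}}\Bigr),$$
which is nondecreasing on $[0,x_{2,1}]\supseteq[0,x_{1,1}]$. Thus $Q$ is convex on $[0,x_{1,1}]$. This interval contains $x_0$, so $Q\ge0$ on it.

*Step 6: the range $x>x_{1,1}$.* Suppose $x_{1,1}$ is finite. At that point $P'=-\sqrt S$, so $Q\ge0$ reads

$$4c^2\eta\,R/S\ge(S^{-1/2}+c)^2.\tag{12}$$

The right side decreases with $x$. By (11), $S/R$ is the mean of the $\gamma_k$ with weights $q_k$. Its derivative is the weighted covariance of $\gamma_k$ and $d\log q_k/dx=-\tau_k^2/(1+\tau_k^2x)$. These sequences are oppositely ordered, so the covariance is nonpositive. The left side of (12) is therefore nondecreasing, and (12) holds for all larger $x$. Since $|1-cP'|\le1+c\sqrt S$, this proves (9). ∎

### C. Dissipation Inequality for a Generator

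In the next two lemmas, $\varphi$ is nondecreasing and $L$-Lipschitz, $w$ is a Lipschitz signal on $[0,t]$, and $u=\varphi(w)$. The first lemma is a finite-horizon form of the classical Popov and Zames–Falb inequalities [11]. We include its proof.

**Lemma 2.** *If $\tau>0$ and $y=\frac{\tau}{1+\tau s}\dot u$, then $\langle\dot w-\dot u/L,\,y\rangle\ge0$.*

*Proof.* We may assume that $\varphi$ has a Lipschitz inverse on $\mathbb R$. Otherwise, use $\varphi(w)+\epsilon w$ and $L+\epsilon$, and let $\epsilon\to0$.

Put $\xi=u-y$ and $v=\varphi^{-1}(\xi)$. Then $\dot\xi=y/\tau$ and $v(0)=w(0)$. The function
$$\Gamma=\int_v^w(\varphi(\zeta)-\xi)\,d\zeta-\frac{y^2}{2L}=\int_v^w(\varphi(\zeta)-\varphi(v))\Bigl(1-\frac{\varphi'(\zeta)}L\Bigr)d\zeta$$
is nonnegative and vanishes at time $0$. Almost everywhere,
$$\dot\Gamma=y\Bigl(\dot w-\frac{\dot u}L\Bigr)-\frac y\tau\Bigl(w-v-\frac yL\Bigr).$$
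Since $y=\varphi(w)-\varphi(v)$, we have $y(w-v)\ge y^2/L$. Integration proves the claim. ∎

**Lemma 3.** *For every $G$ of the form (4),*

$$\langle\dot w,G\dot u\rangle\ge-\frac L{\kappa(G)}\|\dot w\|^2.\tag{13}$$

*Proof.* Suppose first that there are at least two lags and no delay. Take $c$ and $H$ from Lemma 1, and put $\kappa=\kappa(G)$ and $f=(G-cH)\dot u$. Extend $\dot u$ by zero after time $t$. Parseval's identity and (7) give
$$c\langle\dot u,H\dot u\rangle\ge\frac\kappa4\int_0^\infty f^2\ge\frac\kappa4\|f\|^2.$$
Lemma 2, applied to each term of $H$, gives $\langle\dot w,H\dot u\rangle\ge\langle\dot u,H\dot u\rangle/L$. Hence
$$\langle\dot w,G\dot u\rangle\ge\langle\dot w,f\rangle+\frac\kappa{4L}\|f\|^2\ge-\frac L\kappa\|\dot w\|^2.$$

In general, replace $e^{-hs}$ by $(1+(h+1/m)s/m)^{-m}$. The resulting functions $G^{[m]}$ have at least two lags and no delay. They converge to $G$ locally uniformly on the imaginary axis. They also satisfy $|G^{[m]}|\le|G|$ there, and $|G|\to0$ at infinity, so the convergence is uniform. Both sides of (13) pass to the limit. ∎

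## IV. STABILITY OF CLOSED-LOOP EQUILIBRIUM

### A. Energy Estimates

Assume Conditions 1 and 2, fix an equilibrium, and put $\delta_0=\delta(0)$. The letter $K$ denotes constants that may change from line to line but do not depend on time or on the solution. Unless stated otherwise, they depend on the controls only through the $L_j$ and the equilibrium.

Let $\varepsilon_j=D_j-L_j/\kappa_j>0$ on $\mathcal G$ and $\varepsilon_j=D_j$ on $\mathcal L$. Define
$$I(t)=\sum_{\mathcal N}D_j\|\tilde\omega_j\|^2,\qquad J(t)=\sum_{\mathcal N}\varepsilon_j\|\dot\omega_j\|^2,$$
$$T_j=h_j+\sum_k\tau_{jk},\qquad\Lambda=\max_{\mathcal G}\frac{L_j^2T_j^2}{D_j\varepsilon_j}.$$

We use the energy function of [1], [12], together with the energy of the differentiated equations:
$$\mathcal V_0=\frac12\sum_{\mathcal G}M_j\tilde\omega_j^2+\Pi,\qquad\Pi=\sum_{\mathcal E}Y_{ij}\int_{\theta_{ij}^*}^{\theta_{ij}}(\sin\zeta-\sin\theta_{ij}^*)\,d\zeta,$$
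$$\mathcal V_1=\frac12\sum_{\mathcal G}M_j\dot\omega_j^2+U,\qquad U=\frac12\sum_{\mathcal E}Y_{ij}\omega_{ij}^2\cos\theta_{ij}.$$
Put $\chi=-\frac12\sum_{\mathcal E}Y_{ij}\omega_{ij}^3\sin\theta_{ij}$. For linearized flows, take instead $\Pi=\frac12\sum Y_{ij}\tilde\theta_{ij}^2$, $U=\frac12\sum Y_{ij}\omega_{ij}^2$ and $\chi=0$.

**Lemma 4.** *For either flow model, every solution satisfies*

$$\mathcal V_0(t)+\tfrac12I\le K\delta_0^2+\Lambda J,\tag{14}$$

$$\mathcal V_1(t)+J\le K\delta_0^2+K\delta_0\sqrt J+\int_0^t\chi.\tag{15}$$

*If $I$ and $J$ remain bounded, then $\tilde\omega$, $\tilde z$, $\tilde p$ and $\tilde F$ tend to zero.*

*Proof.* By (1), all $|\tilde\omega_j(0)|$, and $|\dot\omega_j(0)|$ for $j\in\mathcal G$, are at most $K\delta_0$. So both energies are initially at most $K\delta_0^2$.

Put $r_j=u_j-p_j$, which vanishes at loads. For a generator, let $p_j^0$ be the output of (3) with the same initial data, but with the command held at $u_j(0)$ for $t\ge0$. Put $r_j^0=u_j(0)-p_j^0$. By linearity,

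$$\dot p_j=G_j\dot u_j+\dot p_j^0,\qquad r_j=\frac{1-G_j}{s}\,\dot u_j+r_j^0.\tag{16}$$

Exponential stability of (3) gives $\|\dot p_j^0\|+\|r_j^0\|\le K\delta_0$. The inequality $|1-\prod a_k|\le\sum|1-a_k|$, valid for $|a_k|\le1$, gives $|1-G_j(\mathrm i\nu)|\le T_j|\nu|$. Hence
$$\|r_j\|\le L_jT_j\|\dot\omega_j\|+K\delta_0.$$

As in [1], differentiation gives $\dot{\mathcal V}_0=\sum_{\mathcal N}(-D_j\tilde\omega_j^2+\tilde\omega_j\tilde p_j)$. Since $\tilde p_j=\tilde u_j-r_j$ and $\tilde\omega_j\tilde u_j\le0$,
$$\dot{\mathcal V}_0\le-\frac12\sum_{\mathcal N}D_j\tilde\omega_j^2+\sum_{\mathcal G}\frac{r_j^2}{2D_j}.$$
Integration gives (14).

Generator frequencies are $C^2$ for $t\ge0$, and load frequencies are locally Lipschitz. At a load, take difference quotients of $D_j\omega_j-\phi_j(\omega_j)=-F_j$. Monotonicity of $\phi_j$ gives $\dot\omega_j\dot F_j\le-D_j\dot\omega_j^2$ almost everywhere. Also $\dot U=\sum_{\mathcal N}\dot\omega_j\dot F_j+\chi$. Differentiating (1) at the generators now yields
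$$\dot{\mathcal V}_1\le-\sum_{\mathcal N}D_j\dot\omega_j^2+\sum_{\mathcal G}\dot\omega_j\dot p_j+\chi.$$
By (16) and Lemma 3, with $w=-\omega_j$ and $\varphi(w)=\phi_j(-w)$,
$$\langle\dot\omega_j,\dot p_j\rangle\le\frac{L_j}{\kappa_j}\|\dot\omega_j\|^2+K\delta_0\|\dot\omega_j\|.$$
This proves (15).

If $I$ and $J$ are bounded, then $\tilde\omega_j$ and $\dot\omega_j$ lie in $L^2[0,\infty)$, so $\tilde\omega_j\to0$. Hence $\tilde u$, $\tilde z$ and $\tilde p$ tend to zero, and $\dot F$ is bounded. At a generator, (1) then shows that $\dot\omega_j$ is uniformly continuous. Being square integrable, it tends to zero. Finally, (1) gives $\tilde F_j\to0$ at every bus. ∎

In (15), bound $K\delta_0\sqrt J$ by $J/2+K\delta_0^2$. Multiplying by $4\Lambda$ and adding (14) gives

$$\mathcal V_0(t)+4\Lambda\mathcal V_1(t)+\tfrac12I+\Lambda J\le K\delta_0^2+4\Lambda\int_0^t\chi.\tag{17}$$

### B. Stability Theorems

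**Theorem 1 (sinusoidal flows).** *Assume Conditions 1 and 2. A closed-loop equilibrium is asymptotically stable whenever the corresponding open-loop equilibrium is. Its region of attraction contains a neighborhood common to all controls that satisfy Condition 1 with the same $L_j$ and the same values $\phi_j(\omega^*)$. For asymptotic stability alone, the Lipschitz bounds are needed only near $\omega^*$.*

*Proof.* Let $\rho>0$ be small. Start the open-loop system with $0<|\tilde\theta|\le\rho$ and with $\tilde\omega_j=0$ on $\mathcal G$. This solution converges to the equilibrium, so it is not stationary. Its initial angles therefore satisfy $F(\theta)\ne F(\theta^*)$. Its energy balance also gives $\Pi(\theta)=\int_0^\infty\sum D_j\tilde\omega_j^2>0$. Thus

$$\Pi(\theta)>0\ \text{ and }\ F(\theta)\ne F(\theta^*)\qquad\text{for }0<|\tilde\theta|\le\rho.\tag{18}$$

In particular, the Hessian of $\Pi$ at $\theta^*$ is positive semidefinite.

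Now consider the closed loop, and put $W=\sum_{\mathcal N}D_j\tilde\omega_j^2$. Integrating $\dot W$ gives $W(t)\le K(\delta_0^2+I+J)$. Suppose $|\tilde\theta|\le\rho$ and $W\le\rho^2$ throughout $[0,t]$. Then $|\chi|\le K\rho W$. The Hessian property and $|\cos\theta_{ij}-\cos\theta_{ij}^*|\le\rho$ give $\mathcal V_1\ge-K\rho W$. These constants do not depend on $\rho$. By (17),
$$\Pi+\tfrac12I+\Lambda J\le K\delta_0^2+K\rho(\delta_0^2+I+J).$$
Fix $\rho$ small enough to absorb the terms in $I$ and $J$ on the right. Then

$$\Pi(\theta(t))+W(t)+I+J\le K\delta_0^2.\tag{19}$$

By (18) and compactness, $\Pi$ has a positive minimum on $|\tilde\theta|=\rho$. For small $\delta_0$, (19) therefore prevents the solution from reaching $|\tilde\theta|=\rho$ or $W=\rho^2$. So (19) holds for all time.

By (18) and (19), $|\tilde\theta|$ and $\tilde\omega$ are uniformly small when $\delta_0$ is small. By (3), so is $\tilde z$. This proves stability. Lemma 4 gives convergence of $\tilde\omega$, $\tilde z$ and $\tilde F$ to zero, and (18) then gives $|\tilde\theta|\to0$.

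The admissible size of $\delta_0$ depends on the controls only through the $L_j$ and the equilibrium. For the last assertion, restrict the controls to a small interval around $\omega^*$ and extend them by constants. Solutions with small $\delta_0$ never leave that interval. ∎

The open-loop hypothesis holds, for example, if $|\theta_{ij}^*|<\pi/2$ on every line [1], [12].

**Theorem 2 (linearized flows).** *Assume Conditions 1 and 2. There is a unique equilibrium up to a common rotation, and it is globally asymptotically stable. If the load controls are also Lipschitz, it is globally exponentially stable.*

*Proof.* The function $\sum_j(\phi_j(\omega)-D_j\omega)$ is continuous and decreases strictly from $+\infty$ to $-\infty$, so it has a unique zero $\omega^*$. Since $F$ is the Laplacian map of a connected graph, $F_j(\theta^*)=p_j^*-D_j\omega^*$ determines $\theta^*$ up to a rotation.

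Here $\chi=0$ and $\mathcal V_1\ge0$, so (17) gives $\mathcal V_0+I+J\le K\delta_0^2$ for all initial data. With (3), this yields $\delta(t)\le K\delta_0$. Lemma 4 and $|\tilde\theta|\le K\max_j|\tilde F_j|$ give $\delta(t)\to0$.

Now let the load controls be Lipschitz, and let $K$ depend on their constants. The $L^2[0,\infty)$ norms of $\tilde u$ and $\tilde z$ are at most $K\delta_0$. By (1), so are those of $\tilde F$ and $|\tilde\theta|$. For $t\ge h_j$,
$$\sup_{[t-h_j,t]}\tilde\omega_j^2\le2\tilde\omega_j(t)^2+2h_j\int_{t-h_j}^t\dot\omega_j^2 .$$
Hence $\int_0^\infty\delta^2\le K\delta_0^2$.

We finish with the standard Datko argument. Time invariance gives $\delta(t)\le K\delta(t')$ for $t'\le t$, so $t\,\delta(t)^2\le K\delta_0^2$. Thus $\delta$ is at least halved over every interval of some fixed length, and it decays exponentially. ∎

Sinusoidal flows have multiple equilibria, so Theorem 2 does not carry over to them. The next theorem instead gives a criterion for convergence of a trajectory. It places no bound on the size of the disturbance, and its constant depends only on generator data. Put $T_j'=T_j-\max_k\tau_{jk}$.

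**Theorem 3 (sinusoidal flows, large disturbances).** *Assume Conditions 1 and 2. Suppose the generator controls are bounded, and there is an equilibrium with $|\theta_{ij}^*|<\pi/2$ on every line. Let*
$$0<\mu<\min_{j\in\mathcal G}\frac{D_j-L_j/\kappa_j}{M_j+L_jT_j'}.$$
*A solution converges to this equilibrium if, on every line and for all sufficiently large $t$,*

$$|\theta_{ij}|<\pi/2,\qquad|\omega_{ij}\tan\theta_{ij}|\le2\mu.\tag{20}$$

*Proof.* Shift time so that (20) holds for $t\ge0$. Then $\Pi\ge0$, $U\ge0$ and $\chi\le2\mu U$. Put
$$\psi_j(v)=D_jv-\phi_j(\omega^*+v)+p_j^*,\qquad X=-\sum_{\mathcal N}\Bigl(\tilde\omega_j\tilde F_j+\int_0^{\tilde\omega_j}\psi_j\Bigr).$$
Equation (1) reads $-\tilde F_j=\psi_j(\tilde\omega_j)+M_j\dot\omega_j+r_j$. We also have $\sum\tilde\omega_j\dot F_j=2U$ and $v\psi_j(v)-\int_0^v\psi_j\ge D_jv^2/2$. Therefore
$$\dot X=-2U+\sum_{\mathcal G}\dot\omega_j(M_j\dot\omega_j+r_j),\qquad X\ge\sum_{\mathcal G}\Bigl(\tfrac12D_j\tilde\omega_j^2+\tilde\omega_j(M_j\dot\omega_j+r_j)\Bigr).$$
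Completing the square in $\dot\omega_j$ gives
$$\mathcal V_1+\mu X\ge\mu\sum_{\mathcal G}\Bigl(\tfrac12(D_j-\mu M_j)\tilde\omega_j^2+\tilde\omega_jr_j\Bigr).$$
This is bounded below, because $D_j>\mu M_j$ and $r_j$ is bounded.

Let $\tau$ be the largest lag of generator $j$, and write $G_j=\hat G/(1+\tau s)$. Then
$$\frac{1-G_j}s=\frac\tau{1+\tau s}+\frac{1-\hat G}{s(1+\tau s)}.$$
Insert this in (16). The first term contributes a nonpositive amount to $\langle\dot\omega_j,r_j\rangle$, by Lemma 3 for a single lag, where $\kappa=\infty$. The second has gain at most $T_j'$. Thus
$$\langle\dot\omega_j,r_j\rangle\le L_jT_j'\|\dot\omega_j\|^2+K\delta_0\|\dot\omega_j\|.$$

Let $q=\mu\max_{\mathcal G}(M_j+L_jT_j')/\varepsilon_j<1$. Using $\chi\le2\mu U$ and the formula for $\dot X$ in (15), we obtain
$$\mathcal V_1(t)+\mu X(t)+(1-q)J\le K\delta_0^2+\mu X(0)+K\delta_0\sqrt J.$$
So $J$ is bounded, and by (14) so is $I$. By Lemma 4, $\tilde\omega$, $\tilde z$ and $\tilde F$ tend to zero. Since $\sum\tilde F_j=0$ and the angle differences are bounded,
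$$\sum_{\mathcal E}Y_{ij}\tilde\theta_{ij}(\sin\theta_{ij}-\sin\theta_{ij}^*)=\sum_{\mathcal N}\tilde\theta_j\tilde F_j\to0.$$
The sine is strictly increasing on $[-\pi/2,\pi/2]$, so $|\tilde\theta|\to0$. ∎

### C. Sharpness

Condition 2 cannot be relaxed to a larger constant at any generator, whatever its inertia. The proof uses the familiar principle that a nonpassive linear system can be destabilized by a passive environment [13]; see also [5].

**Theorem 4.** *Fix $M_1,D_1>0$, a transfer function $G_1$ of the form (4), and $L>\kappa(G_1)D_1$. Let $\phi_1(\omega)=-L\omega$ near zero. This generator can be connected by one line to a generator with $\phi_2\equiv0$ so that the equilibrium $\omega^*=0$, $\theta_{12}^*=0$ is unstable under both flow models.*

*Proof.* Put $Z(s)=M_1s+D_1+LG_1(s)$. Elimination of the line flow shows that $s_0$, with $\operatorname{Re}s_0>0$, is a characteristic root of the linearization if

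$$-\frac1{Z(s_0)}=\frac{s_0}{Y_{12}}+\frac1{M_2s_0+D_2}.\tag{21}$$

By (5), $\operatorname{Re}Z(\mathrm i\nu)<0$ for some $\nu>0$. Choose $s_0$ in the open first quadrant, so close to $\mathrm i\nu$ that $\zeta=-1/Z(s_0)$ satisfies $|\arg\zeta|<\vartheta:=\arg s_0$.

As $a$ increases from $0$ to $\infty$, the argument of $\zeta-as_0$ decreases continuously from $\arg\zeta$ toward $\vartheta-\pi<-\vartheta$. It therefore lies in $(-\vartheta,0)$ for some $a>0$. Then $1/(\zeta-as_0)$ has argument in $(0,\vartheta)$, and so equals $M_2s_0+D_2$ with $M_2,D_2>0$. Taking $Y_{12}=1/a$ gives (21). A characteristic root with positive real part implies instability of an equilibrium of a smooth ordinary or retarded differential equation [14]. ∎

The conditions in [1], [3] and the secant condition in [4] make each generator passive from $-\tilde\omega$ to $\tilde p-D\tilde\omega$. The following example, a generator at its lower limit, shows that this route cannot reach $\kappa$ when $\kappa>8$. By (6), this includes every pair of unequal lags.

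**Proposition 1.** *Consider (3) without delay, with $\phi(\omega)=L\max\{-\omega,0\}$ near zero and $L>8D$. No $C^1$ function $V(z)$ satisfies $\dot V\le-\omega(p-D\omega)$ for all small $z$ and $\omega$.*

*Proof.* Fix a small $a>0$. Let $\omega$ be periodic, equal to $-a$ for a quarter of each period and to $a$ otherwise. Its mean is $a/2$. The periodic response of (3) has all states in $[0,La]$, and $p$ has mean $La/4$. Since $\dot p$ is bounded independently of the period, $p\to La/4$ uniformly as the period tends to zero. The mean of $-\omega(p-D\omega)$ then tends to $(D-L/8)a^2<0$, whereas $\dot V$ has mean zero. ∎

## V. CASE STUDY

Table I compares the bounds on $L/D$ for monotone nonlinear controls without delay. For a static control followed by $n$ lags, the secant bound of [4, Thm. 9] is $\sec^{n+2}(\pi/(n+2))$. For $n\ge2$ equal lags, $\operatorname{Re}G=\cos^n\alpha\cos n\alpha$ with $\alpha=\arctan\tau\nu$. Minimizing over $\alpha$ gives $\kappa=\sec^{n+1}(\pi/(n+1))$.

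**Table I. Upper bounds on $L/D$.**

| Generator dynamics | Small gain [1], [3] | Secant [4] | Sharp limit $\kappa$ |
|---|---|---|---|
| One lag | 1 | 8 | $\infty$ |
| Two equal lags | 1 | 4 | 8 |
| Lags of 0.2 s and 5 s | 1 | 4 | 37.44 |
| Three equal lags | 1 | 2.89 | 4 |

Consider generators with lags of 0.2 s and 5 s, $M/D=10$ s, and $L/D=25$. The last ratio corresponds to 4% droop with unit per-unit damping. This gain exceeds the secant bound and also the ceiling of Proposition 1. Nevertheless, Theorems 1 and 2 apply on every network, with arbitrary capacity limits and continuous deadbands. Theorem 3 applies with $\mu=0.022\ \mathrm s^{-1}$. If line angles stay within $20^\circ$, then (20) allows frequency differences of $0.12$ rad/s across each line, whatever the common frequency excursion.

## VI. CONCLUSION AND FUTURE WORK

For generators modeled by a chain of lags and a delay, we have shown that monotone Lipschitz controls have the same network-independent gain limit as linear droop. Below this limit, open-loop asymptotic stability is preserved under sinusoidal flows, and stability is global under linearized flows. Above it, a two-bus network can be unstable. This determines how conservative the condition of [1] is among network-independent gain bounds. We have not treated the boundary case $L_j=\kappa_jD_j$.

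Theorem 3 assumes (20) along the trajectory, and large explicit sets of initial states that guarantee it remain to be found. Other open directions are a version of Lemma 1 for turbines with zeros, such as hydro units, and models with voltage dynamics and line losses.
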